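# A Reaching Law for an Octopus Arm Has Equilibria That Hook and Pull a Solid Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the bearing feedback law of Wang et al., designed for reaching a point, has equilibria that grasp. The target is a fixed frictionless disk of radius $R$ in front of the base. The arm is a planar rod, without self-contact, whose stiffness does not increase toward the tip. Once the gain $\mu$ exceeds $1/R$, the usual rest state, active up to one closest point and passive beyond it, cannot exist. A sufficiently long arm instead has *hooks*: equilibria that approach the target monotonically, keep it on one side, and then lie along it. Existence is proved for uniform arms when $\mu R>1$ and for convex stiffness profiles when $\mu R\ge2$. Beyond an explicit distance from the base, every hook pulls the target toward the base. For a uniform arm and a given target, all hooks exert the same force. Closed formulas are given for the force at large gain. Stability is not addressed.

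## I. Introduction

Wang, Halder, Gribkova, Gillette, Gazzola and Mehta [1] proposed a sensory feedback law for an octopus arm. Each cross section bends in proportion to the sine of the bearing to the target, and the muscles are switched off beyond the point closest to the target. Later work adds the nervous system of the arm and the estimation of the target position [2], [3]. The task in these studies is reaching.

Grasping has been treated as a separate task with its own controller. Wrapped shapes have been computed by optimizing the actuation for a known object [4], [5], and whole-arm wrapping has been learned from interaction [6]. We ask what the reaching law does, unchanged, when its target is solid. To our knowledge this has not been studied. The simulations in [1] include obstacles, but the target there is a point that exerts no force.

### A. Physical motivation

**1) Food has a size:** A larger gain brings the free arm closer to the center of the target. For a target of positive radius, accurate reaching therefore leads to contact.

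**2) The command is largest at contact:** Where the side of the arm touches a disk, the center lies at a right angle to the arm. The commanded curvature then takes its maximum value $\mu$, which may exceed the curvature of the disk.

**3) Curved rods cling:** Goriely and Neukirch [7] showed that a twining stem with intrinsic curvature holds a support under tension, through a region of continuous contact and discrete contacts. The arc-and-tip structure in Proposition 4.3(ii) is taken from their work. Passive rods on a capstan are treated in [8]. Here the preferred curvature, and the part of the rod that carries it, both depend on the unknown shape.

### B. Contributions

1) A sharp threshold is identified. For $\mu R>1$, no equilibrium has a single cut-off point in the interior of the arm.

2) Hooks are constructed for sufficiently long arms that are uniform, or have convex stiffness and $\mu R\ge2$. For uniform arms their force is unique, and a long enough arm has a fully active hook.

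3) Every hook is shown to pull a sufficiently distant target toward the base, with explicit bounds on the direction.

4) The force of a hook is computed at large gain. A bound on the direction is also obtained for all equilibria with bounded coiling and force of order $\mu$.

Sec. II and Sec. III describe the model and the control. The results are stated in Sec. IV and illustrated in Sec. V. Sec. VI concludes, and the proofs are in the appendices.

## II. Mathematical Model of an Arm in Contact

The arm is the inextensible, unshearable planar rod of [1]. It has arc-length $s\in[0,L]$, centerline $\mathbf r$, tangent $\mathbf a=\mathbf r_s=\mathbf e(\theta)$ and curvature $\kappa=\theta_s$, where $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. The bending stiffness $B=EI$ is positive, non-increasing and of class $C^2$. The arm is *uniform* if $B$ is constant.

The target is a disk of radius $R$ fixed at the origin. Write $\mathbf r=\rho\,\mathbf e(\psi)$, and let $\alpha$ be the bearing from $\mathbf a$ to the origin. Then
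$$\rho_s=-\cos\alpha,\qquad \psi_s=\frac{\sin\alpha}{\rho},\qquad \alpha_s=\frac{\sin\alpha}{\rho}-\kappa. \tag{1}$$
All angles are continuous in $s$. The base is clamped with
$$\rho(0)=d>R,\qquad \psi(0)=0,\qquad \alpha(0)=\alpha_0\in(0,\pi/2).$$

Contact requires $\rho\ge R$ and produces a radial pressure $P$, a nonnegative measure supported where $\rho=R$. With internal force $\mathbf n$, muscle couple $u$ and total couple $M=B\kappa+u$, the dynamics are
$$
\begin{aligned}
\varrho A\,\mathbf r_{tt}&=\mathbf n_s-\zeta\mathbf r_t+\mathbf f^{\rm drag}+P\,\mathbf e(\psi),\\
\varrho I\,\theta_{tt}&=M_s+\mathbf a\times\mathbf n-\zeta\theta_t .
\end{aligned} \tag{2}
$$
Here $\varrho A$ and $\varrho I$ are the inertia densities, $\zeta$ is the damping, and the drag is quadratic in the velocity. The tip carries no load other than contact. As in [1], self-contact is ignored.

## III. Sensorimotor Control

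### A. The feedback law

Let $\mathcal S$ be the set of minimizers of $\rho$. The law of [1] is
$$u=-\mu B\sin\alpha\;\mathbb 1\{s\le\bar s\},\qquad \bar s\in\mathcal S, \tag{3}$$
with constant gain $\mu>0$ (denoted $\tilde\mu$ there).

### B. Several closest points

All points in contact are equally close to the center, so $\bar s$ may switch among them. Following Filippov [9], we allow time averages of such switching.

An *equilibrium* consists of a Lipschitz angle $\theta$ with $\rho\ge R$, a finite pressure $P$, and a probability measure $\Pi$ on $\mathcal S$, such that almost everywhere
$$B(\kappa-\mu\lambda\sin\alpha)=M=-\mathbf r\times\mathbf n, \tag{4}$$
where
$$\mathbf n(s)=\int_{(s,L]}\mathbf e(\psi)\,dP,\qquad \lambda(s)=\Pi([s,L]).$$
The formula for $M$ holds because all contact forces are radial. In particular $M$ is Lipschitz, with $M_s=-\mathbf a\times\mathbf n$.

The equilibrium is *classical* if $\Pi$ is a point mass at some $\bar s$, so that (3) holds as written.

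Put $s_1=\min\mathcal S$, which is positive because $\cos\alpha_0>0$, and write $\mathbf n(0)=F\mathbf e(\gamma)$ with $F\ge0$. The arm exerts the force $F\mathbf e(\gamma-\pi)$ on the target. Thus $\gamma=\pi$ is a pull exactly toward the base.

## IV. Analysis

For $\mu R>1$, define a tension and a length by
$$T_*(s)=B(s)\,\frac{\mu R-1}{R^2},\qquad \ell=\frac{B(0)}{B(L)}\,\frac{\mu R+1}{\mu R-1}\,R .$$

### A. Equilibrium analysis

**Proposition 4.1.** Let $\mu R>1$.

(i) Every equilibrium with $s_1<L$ touches the target, and its tension at first contact satisfies $\mathbf n(0)\cdot\mathbf a(s_1)\ge T_*(s_1)$.

(ii) Every classical equilibrium has $\bar s=L$.

The proof is in Appendix II-A. In physical terms, the side of the arm cannot rest on the target without exerting a net force on it.

*Remark 1.* The threshold is sharp. If $\mu R<1$, integrate (4) backward over a short length from a single tangential contact carrying any force. Since $\rho_{ss}=1/R-\mu>0$ at the contact, the curve stays outside the disk. Clamping its end and adding a straight tail gives a classical equilibrium with $\bar s<L$.

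Call an equilibrium a *hook* if $0<\alpha<\pi/2$ on $[0,s_1)$ and $\rho=R$ on some interval $[s_1,s_2]$ with $s_2>s_1$. The part $[0,s_1]$ is its *approach*. By Proposition 4.1(i), we can and do choose $\gamma$ so that $\gamma-\psi(s_1)\in(0,\pi)$.

**Proposition 4.2.** Suppose that $B$ is constant and $\mu R>1$, or that $B$ is convex and $\mu R\ge2$. Fix $\alpha_0$.

(i) Every $s_1\in(0,L-\pi R/2)$ is the first contact point of a hook for some distance $d$.

(ii) A hook exists for every $d$ with $R<d\le L-12\ell$.

The proof is in Appendix II-B. In these hooks the mean activation $\lambda$ decreases along the contact arc. The arc ends at the polar angle $\gamma$, where a straight passive tail leaves the disk.

**Proposition 4.3.** Let $B$ be constant and $\mu R>1$. Fix $d$ and $\alpha_0$.

(i) All hooks have the same approach and exert the same force.

(ii) There is a number $c$, depending only on $\mu R$, such that a classical hook exists whenever $L\ge d+cR$. It is active along its whole length. It presses on an arc with the uniform pressure $B(\mu R-1)/R^3$, together with point forces at the two ends of the arc. It then arches away and rests its tip on the target.

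The proof is in Appendix II-C. Part (ii) is a grasp that needs no switching.

### B. The force on the target

**Proposition 4.4.** Let $\mu R>1$ and $d\ge R+2\ell$. Every hook satisfies
$$-8e^{-(d-R)/\ell}\le\gamma-\pi\le\frac{7}{\mu d}.$$
In particular $|\gamma-\pi|<\pi/2$, so the force on the target has a positive component toward the base.

The proof is in Appendix II-D.

*Remark 2.* Since contact is frictionless, a pull requires the arm to press on the far side of the target, although each section only steers toward the center. Octopuses are known to fetch food with a specialized movement [10], and we do not suggest that (3) describes that movement.

### C. Dynamic analysis

The definition in Sec. III-B includes the rest states that arise through switching.

**Proposition 4.5.** Consider a weak solution of (2)–(3), with any measurable choice of $\bar s(t)$. Suppose that, as $t\to\infty$, $\theta$ converges uniformly, $\theta_t\to0$ in $L^2$, and the mass of $P$ on $[0,L]\times[t,t+1]$ stays bounded. Then the limiting shape is that of an equilibrium.

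The proof is in Appendix II-E.

### D. Special case: large gain

Define
$$\varepsilon=-\frac{R\,B_s(s_1)}{B(s_1)},\qquad X=\frac1R\int_0^{s_1}\frac{B(s_1)}{B(s)}\,ds .$$

**Proposition 4.6.** Fix the arm and the target, with $L>d-R$, and let $\mu\to\infty$.

(i) Uniformly over all hooks,
$$F=\frac{\mu B(s_1)}{R}\sqrt{1+\varepsilon^2}+O(\mu^{2/3}),$$
$$\tan\frac\gamma2=\left(\sqrt{1+\varepsilon^2}-\varepsilon\right)e^{X\sqrt{1+\varepsilon^2}}+O(\mu^{-1/3}).$$

(ii) Take any family of equilibria, hooks or not, for which $F/\mu$ and $\max_{[0,s_1]}|\alpha|$ stay bounded. Then $s_1<L$ for large $\mu$. For those with $X\ge1$, the force on the target makes an angle of at most $4e^{-X}+O(1/\mu)$ with the direction of the base.

The proof is in Appendix II-F. For a uniform arm, (i) says that the pull is asymptotically the peak muscle couple $\mu B$ divided by the radius, as for a winch.

## V. Numerical Illustration

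The arm of [1] is 20 cm long, and its radius falls linearly from 1 cm to 0.1 cm. Its stiffness is convex. For such a strong taper the length $\ell$ is very conservative, but Proposition 4.2(i) provides hooks with $s_1=10$ cm. The table evaluates the limiting formulas of Proposition 4.6(i) for them. No simulation is involved.

| $R$ [cm] | $\varepsilon$ | $X$ | $FR/(\mu B(s_1))$ | $\pi-\gamma$ |
|---|---|---|---|---|
| 1.0 | 0.33 | 3.40 | 1.05 | 4.4° |
| 1.5 | 0.49 | 2.26 | 1.11 | 15° |
| 2.0 | 0.65 | 1.70 | 1.20 | 27° |

## VI. Conclusion and Future Work

For a solid target, the equilibria of the reaching law change at $\mu R=1$. The state with one interior cut-off disappears. Under the stated assumptions on stiffness, length and distance, there are equilibria that wrap the target and pull it toward the base.

We have not shown that hooks are stable or that a reaching motion converges to one. Uniqueness and classical hooks for tapered arms also remain open, as do the effects of friction, self-contact and a smoothed cut-off.

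## References

[1] T. Wang, U. Halder, E. Gribkova, R. Gillette, M. Gazzola and P. G. Mehta, "A sensory feedback control law for octopus arm movements," arXiv:2204.00717, 2022.

[2] T. Wang et al., "Modeling the neuromuscular control system of an octopus arm," arXiv preprint, 2022.

[3] T. Wang et al., "Neural models and algorithms for sensorimotor control of an octopus arm," arXiv preprint, 2024.

[4] H.-S. Chang et al., "Controlling a CyberOctopus soft arm with muscle-like actuation," arXiv:2010.03368, 2020.

[5] S. Cacace, A. C. Lai and P. Loreti, "Optimal reachability and grasping for a soft manipulator," arXiv:2002.05476, 2020.

[6] C. Zhang, E. Shahabi, K. Khomenko, W. Pan and C. Della Santina, "Learning to infer and manipulate through distributed whole-arm interaction in a soft robot," arXiv:2608.30773, 2026.

[7] A. Goriely and S. Neukirch, "Mechanics of climbing and attachment in twining plants," *Phys. Rev. Lett.*, vol. 97, 184302, 2006.

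[8] H. Singh, "Planar equilibria of an elastic rod wrapped around a circular capstan," arXiv:2205.04348, 2022.

[9] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[10] G. Sumbre, G. Fiorito, T. Flash and B. Hochner, "Motor control of flexible octopus arms," *Nature*, vol. 433, pp. 595–596, 2005.

## Appendix I. The Arm Before First Contact

The tools below are topological shooting, in the manner of Ważewski, and Sturm comparison. Throughout, $\mu R>1$.

On $[0,s_1)$ we have $\lambda=1$ and $\mathbf n=F\mathbf e(\gamma)$. Put $\chi=\gamma-\psi$, and let a dot denote the derivative in $\tau=s_1-s$. Equations (1) and (4) become
$$\dot\rho=\cos\alpha,\qquad \dot\chi=\frac{\sin\alpha}{\rho},\qquad \dot\alpha=-v, \tag{A-1}$$
where
$$v=m-\Big(\mu-\frac1\rho\Big)\sin\alpha,\qquad m=\frac{F\rho\sin\chi}{B}.$$
Define $H=\rho e^{-\mu\rho}\sin\alpha$ and $D=F\cos\chi+B_s(\mu-1/\rho)$. Differentiation gives
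$$\dot H=-\rho e^{-\mu\rho}\,m\cos\alpha, \tag{A-2}$$
$$\frac{d}{d\tau}(Bv)=\mu\cos\alpha\,Bv+\sin\alpha\Big[D+B\,\frac{\mu\rho-2}{\rho^2}\cos\alpha\Big], \tag{A-3}$$
$$\dot D=-\frac{F\sin\chi\sin\alpha}{\rho}-B_{ss}\Big(\mu-\frac1\rho\Big)+\frac{B_s\cos\alpha}{\rho^2}. \tag{A-4}$$

The *shot* with parameters $s_1$ and $\nu\ge0$ is the solution of (A-1) starting at $(\rho,\alpha,\chi)=(R,\pi/2,\chi_1)$, where $F>0$ and $\chi_1\in(0,\pi/2]$ are given by
$$F\sin\chi_1=T_*(s_1),\qquad F\cos\chi_1=\nu-B_s(s_1)(\mu-1/R). \tag{A-5}$$
Equivalently, $v=0$ and $D=\nu$ at $\tau=0$.

If $\nu>0$, then $\ddot\alpha(0)=-\nu/B<0$, so the shot enters the *strip* $0<\alpha<\pi/2$. Unless stated otherwise, we follow it until it leaves the strip or reaches $s=0$. A shot is *complete* if it lies in the strip for all $0<\tau\le s_1$.

If $\nu=0$ and $B$ is convex, the first nonzero derivative of $\alpha$ at $\tau=0$ is the third, which equals $-\dot D/B>0$. In that case
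$$\alpha>\pi/2\ \text{ and }\ \rho<R\quad\text{for small }\tau>0. \tag{A-6}$$

**Lemma A.1.** The approach of a hook is a complete shot. Conversely, if $B$ is convex, a complete shot with $s_1+\pi R/2<L$ is the approach of a hook.

*Proof.* On the contact arc, $M/B=1/R-\mu\lambda\ge1/R-\mu$. By continuity of $M$, we have $v\le0$ at $\tau=0$. Since $\alpha<\pi/2$ for $\tau>0$, it follows that $v=0$ and $\dot v=D/B\ge0$ there.

Conversely, continue the shot along the circle to $s_2=s_1+R\chi_1$, where $\chi=0$, and then along the tangent line. Take $P=F\delta_{s_2}$. Equation (4) holds with $\lambda=(1/R+m)/\mu$ on the arc and $\lambda=0$ beyond it, and $\lambda(s_1)=1$.

It remains to check that $\lambda$ decreases. On the arc $m_s=-\tilde D/B$, where $\tilde D=F\cos\chi+B_sm$. We have $\tilde D(s_1)=\nu\ge0$ and
$$\tilde D_s=F\sin\chi/R+B_{ss}m-B_s\tilde D/B.$$
Hence $\tilde D\ge0$ on the arc. ∎

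**Lemma A.2.** Suppose that on an interval of a shot, $H$ never exceeds its final value. Then $\chi$ increases by less than $\pi/2$ on that interval. Consequently $\chi<3\pi/2$ along every shot.

*Proof.* Let $\rho_2$ be the final radius. Put $x=\log(\rho_2/\rho)$ and $x_2=\log(\mu\rho_2)$, so that $0\le x<x_2$. From $H\le\rho_2e^{-\mu\rho_2}$ we get $\sin\alpha\le e^{-g}$, where
$$g=e^{x_2}(1-e^{-x})-x\ge x_2x-x^2/2 .$$
Hence $\tan\alpha\le(2g)^{-1/2}$, and the increase of $\chi$ is
$$\int\tan\alpha\,dx<\int_0^{x_2}\frac{dx}{\sqrt{2x_2x-x^2}}=\frac\pi2 .$$
For the last claim, note that $H$ is non-decreasing while $\pi\le\chi\le2\pi$, by (A-2). ∎

For constant $B$ we also use $\chi$ as the independent variable, with derivatives denoted by primes. Put $w=\cot\alpha$ and $N=\rho m/\sin\alpha$. Then
$$(\log\rho)'=w,\qquad -\alpha'=G:=1-\mu\rho+N,\qquad H'=-NwH, \tag{A-7}$$
$$G'=w\,[\,G-1+N(1+G)\,]+N\cot\chi. \tag{A-8}$$
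Note that $G=\rho v/\sin\alpha$.

**Lemma A.3.** Let $B$ be constant and $F>0$. A solution of (A-1) starting with $\alpha=\pi/2$, $v\ge0$ and $\chi=\chi_1\in(0,\pi/2)$ has $G>0$ afterward, as long as $\chi\le\pi/2$ and $\alpha>0$. In this range, once $G\ge1$ it remains so.

*Proof.* By (A-8), $G>0$ just after the start, and $G$ increases wherever $G\ge1$. Suppose that $G$ has a first zero at $\chi_*\le\pi/2$. Then $0<G<1$ on $(\chi_1,\chi_*)$. On this interval $\sigma=\cos\alpha$ satisfies
$$\sigma''+\sigma=\sigma\,[\,G-G^2+N(1+G)\,]+N\cot\chi\sin\alpha>0 .$$
Since $\sigma(\chi_1)=0$ and $\sigma'(\chi_1)\ge0$,
$$\sigma'(\chi_*)\ge\int_{\chi_1}^{\chi_*}\cos(\chi_*-\chi)\,(\sigma''+\sigma)\,d\chi>0 .$$
This contradicts $\sigma'=G\sin\alpha$. ∎

**Lemma A.4.** Under the hypotheses of Proposition 4.2, a shot with $\nu>0$ can return to the boundary of the strip only with $\dot\alpha\ne0$.

*Proof.* If $\chi$ reaches $\pi$ inside the strip, then $H$ is non-decreasing afterward, so $\alpha$ cannot reach $0$. The set $\{\alpha=0,\chi=\pi\}$ is invariant and cannot be reached either. An exit at $\alpha=0$ therefore has $\chi<\pi$ and $\dot\alpha=-m<0$.

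By (A-4), $D$ decreases while $\chi<\pi$, and $D<0$ for $\pi/2<\chi<3\pi/2$. Thus $D\ge0$ exactly on an initial interval. On that interval $v>0$ for $\tau>0$, by (A-3) if $\mu R\ge2$ and by Lemma A.3 if $B$ is constant.

An exit at $\alpha=\pi/2$ therefore has $D<0$. If $\dot\alpha=0$ there, (A-3) gives $\ddot\alpha>0$. Then $\alpha>\pi/2$ just before the exit, which is impossible. ∎

**Lemma A.5.** At every point of a shot in the strip with $\rho\ge R+2\ell$,
$$\pi-\chi\le8e^{-(\rho-R)/\ell}. \tag{A-9}$$
A complete shot ending at radius $d$ satisfies $s_1+\pi R/2<d+11.1\,\ell$.

*Proof.* Take such a point, with values $\rho_e$ and $\chi_e$. We may assume $\chi_e<\pi$. Before this point, put $y=\rho\sin\chi$ and
$$Q=\frac{\tan\alpha}{y}=\frac{d}{d\rho}\log\tan\frac\chi2>0 .$$
Using $y_s\le\sin\alpha$ and $\sin\alpha/y\le Q$, we obtain
$$Q_s=\frac{v}{y\cos^2\alpha}-Q\,\frac{y_s}{y}\ge\frac{F/B(0)-\mu Q-Q^2}{\cos^2\alpha}.$$
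Let $k>0$ solve $k^2+\mu k=F/B(0)$. Then $-dQ/d\rho\ge k^2-Q^2$ wherever $Q\le k$. Hence $Q\ge k\tanh k(\rho_e-\rho)$, and
$$\tan(\chi_e/2)\ge\tan(\chi_1/2)\cosh k(\rho_e-R).$$

Put $K=1/\sin\chi_1\ge1$ and $x=(\rho_e-R)/\ell\ge2$. By (A-5), $F/B(0)\ge K(\mu/\ell+1/\ell^2)$, so $k\ge\sqrt K/\ell$. Since $\tan(\chi_1/2)\ge1/(2K)$,
$$\tan(\chi_e/2)\ge\frac{e^{\sqrt Kx}}{4K}\ge\frac{e^x}4 .$$
This gives (A-9).

For the length, start from $s_1\le d-R+\int\sin\alpha\,d\tau$. By (A-9), the part with $\chi\le\pi$ contributes
$$\int\rho\,d\chi\le\pi R+\int(\pi-\chi)\,d\rho\le\pi R+(2\pi+8e^{-2})\ell$$
to the integral. Where $\chi\ge\pi$ we have $\dot\alpha\ge(\mu-1/R)\sin\alpha$, so that part contributes at most $(\pi/2)R/(\mu R-1)$. Add these bounds and use $\ell\ge R+2R/(\mu R-1)$. ∎

## Appendix II. Proofs

### A. Proof of Proposition 4.1

(i) At $s_1$ we have $\cos\alpha=0$. After a reflection, assume $\sin\alpha=1$. Then $M(s_1)=-\rho\,\mathbf n(0)\cdot\mathbf a(s_1)$, and minimality of $\rho$ gives
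$$0\le\rho_{ss}(s_1^-)=\frac1\rho-\mu+\frac{\rho\,\mathbf n(0)\cdot\mathbf a(s_1)}{B}.$$
Since $\mu>1/\rho$, the force is nonzero. Hence $\rho(s_1)=R$, and the bound follows.

(ii) Suppose $\bar s<L$. We show that $M(\bar s)=0$. This is clear if $P=0$, so assume $P\ne0$. Then $\rho(\bar s)=R$.

Let $T=\mathbf n\cdot\mathbf a$. Contact forces at interior points are normal to the arm. On $(\bar s,L)$, therefore, $T$ is Lipschitz and $T_s=-\kappa M_s=-MM_s/B$. Thus
$$\Big(T+\frac{M^2}{2B}\Big)_s=-\frac{B_sM^2}{2B^2}\ge0 .$$
As $s\to L$, the quantity in parentheses tends to $P(\{L\})\rho_s(L)\le0$. Hence $T\le-M^2/(2B)$ on $(\bar s,L)$. On the other hand, Fubini's theorem gives
$$\int_{\bar s}^LT\,ds=R\int_{(\bar s,L]}\big[1-\cos(\psi-\psi(\bar s))\big]\,dP\ge0 .$$
So $M=0$ on $[\bar s,L]$.

It follows that $\rho_{ss}(\bar s^-)=1/\rho-\mu<0$, which contradicts minimality. ∎

### B. Proof of Proposition 4.2

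For $\nu>0$, let $\Phi(s_1,\nu)\in[0,\pi/2]$ be the final value of $\alpha$ on the shot. By Lemma A.4 and $\ddot\alpha(0)<0$, the function $\Phi$ is continuous. Steps 1 and 2 hold uniformly for $s_1$ in compact subsets of $(0,L)$.

*Step 1: $\Phi=\pi/2$ for small $\nu$.* By (A-6) and continuous dependence, $\alpha$ exceeds $\pi/2$ after a short time, during which it stays positive.

*Step 2: $\Phi=0$ for large $\nu$.* As $\nu\to\infty$, we have $F\to\infty$ and $\chi_1=O(1/F)$. Put $k=(F/B(s_1))^{1/2}$, $\xi=k\tau$ and $Y=kR\chi$. On bounded intervals of $\xi$, (A-1) converges to
$$Y_\xi=\sin\alpha,\qquad\alpha_\xi=-Y,\qquad Y(0)=0,\quad\alpha(0)=\pi/2 .$$
This is a pendulum released from rest. Its angle decreases strictly and crosses $0$ transversally. The convergence of $\alpha$ holds in $C^2$, so the shot does the same.

*Step 3: conclusion.* For each $s_1$, some $\nu$ gives $\Phi=\alpha_0$. That shot is complete, and Lemma A.1 proves (i).

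For (ii), take $s_-=d-R$ and $s_+=d+11.5\,\ell-\pi R/2$. On a suitable rectangle $[s_-,s_+]\times[\nu_-,\nu_+]$, the function $\Phi-\alpha_0$ is positive on the bottom side and negative on the top side. Its zero set separates these sides, so it contains a connected set that meets the other two.

On this connected set the shots are complete, and their final radius is continuous. The radius is less than $R+s_-=d$ at $s_-$. It exceeds $d$ at $s_+$, by Lemma A.5. Hence it equals $d$ somewhere. Lemma A.1 applies because $s_++\pi R/2<L$. ∎

### C. Proof of Proposition 4.3

Normalize $B=1$. The shots now depend only on $\nu$ and may be followed without a bound on $\tau$. Lemmas A.2–A.5 still apply.

**(i)** By Lemma A.1 and (A-6), the approach of a hook is a shot with $\nu>0$. We show that, inside the strip, $\partial_\nu\alpha<0$ at fixed $\rho$.

*Step 1: variational equations.* Use $\Psi=\chi-\chi_1$ as the independent variable, so that $F\sin\chi=T_*\cos\Psi+\nu\sin\Psi$. Consider
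$$p'=\frac{q}{\sin^2\alpha},\qquad q'=(N+G-1)p+Nwq+\frac{\rho^2}{\sin\alpha}\,S. \tag{A-10}$$
By (A-7), the pair $(p,q)=(\partial_\nu\log\rho,-\partial_\nu\alpha)$ solves this system with $S=\sin\Psi$. The pair $(w,G)$ solves it with $S=F\cos\chi$. Both pairs vanish at $\Psi=0$.

Put $W=wq-Gp$. At fixed $\rho$ we have $\partial_\nu\alpha=-W/w$, so we must prove $W>0$. Direct calculation gives
$$\Big(\frac pw\Big)'=\frac{W}{\cos^2\alpha},\qquad (HW)'=\frac{H\rho^2}{\sin\alpha}\,(w\sin\Psi-pF\cos\chi). \tag{A-11}$$

*Step 2: a positive kernel for $\chi\le\pi/2$.* Let $(\hat p,\hat q)$ solve (A-10) with $S=0$ and data $(0,1)$ at $\Psi_0$. We claim that $\Gamma(\Psi,\Psi_0):=\hat p(\Psi)>0$ for $\Psi>\Psi_0$ in this range.

By Lemma A.3, $0\le G\le1$ on an initial interval and $G\ge1$ on the rest of the range. On the initial interval put
$$p_0=\frac{\sin\chi}{\sin\alpha}>0,\qquad q_0=\sin\alpha\cos\chi+G\cos\alpha\sin\chi\ge0 .$$
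Then $p_0'=q_0/\sin^2\alpha$. By (A-8), the function $Z=p_0\hat q-q_0\hat p$ satisfies
$$Z'=NwZ+\hat p\,\sin\chi\sin\alpha\,(N+G-G^2).$$
While $\hat p\ge0$, $Z$ stays positive, so $\hat q>0$ and $\hat p$ increases. Where $G\ge1$, all coefficients in (A-10) are nonnegative, so positivity persists. This proves the claim.

*Step 3: $W>0$ for $\chi\le\pi/2$.* Represent $p$ and $w$ by variation of constants. This gives
$$w\sin\Psi-pF\cos\chi=F\cos\chi_1\int_0^\Psi\Gamma(\Psi,\Psi_0)\,\frac{\rho^2}{\sin\alpha}(\Psi_0)\,\sin(\Psi-\Psi_0)\,d\Psi_0>0 .$$
Hence $W>0$ by (A-11). The same representation gives $p>0$.

*Step 4: $W>0$ for $\pi/2\le\chi<3\pi/2$.* While $W>0$, $p$ stays positive by (A-11). In this range $\cos\chi\le0$ and $\sin\Psi\ge\cos\chi_1\sin\chi$. So (A-7) and (A-11) give
$$(HW)'\ge-\frac{\cos\chi_1}{F}\,H' .$$
The function $H$ decreases for $\pi/2\le\chi\le\pi$. It never regains its value at $\chi=\pi/2$: at the first such time we would have $\chi>\pi$, contradicting Lemma A.2. Therefore $HW$ stays at or above its positive value at $\chi=\pi/2$.

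*Step 5: uniqueness.* Stop each shot when it leaves the strip or reaches $\rho=d$. This takes finite time, because $\rho+d\chi$ is bounded and increases at rate at least one. By Lemma A.4, the final value of $\alpha$ is continuous in $\nu\in(0,\infty)$. Its derivative is negative wherever it equals $\alpha_0$, so it equals $\alpha_0$ at most once. That value of $\nu$ determines the approach, $F$ and $\gamma$.

**(ii)** We first construct the final arch. System (A-1) is invariant under the mirror map $(\tau,\alpha,\chi)\mapsto(-\tau,\pi-\alpha,\pi-\chi)$.

*Step 1: shots that turn back.* Let $U$ be the set of $\nu>0$ for which the shot returns to $\alpha=\pi/2$ with $\chi<\pi$. It is open by Lemma A.4. By Steps 1 and 2 of Appendix II-B, it is bounded and has a component $(0,\nu^*)$.

The radius $\rho_a$ at the return is bounded on $U$. Indeed, suppose $\rho_a\ge R+2\ell+1/\mu$. Since $H$ decreases, $\sin\alpha\ge1/e$ where $\rho\ge\rho_a-1/\mu$. On that stretch $\chi$ gains at least $1/(e\mu\rho_a)$. So (A-9) gives
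$$\frac1{e\mu\rho_a}\le8e^{-(\rho_a-1/\mu-R)/\ell},$$
which bounds $\rho_a$.

The return times are bounded too, since $\rho+\rho_a\chi$ increases at rate at least one. By continuous dependence and Lemma A.4, the shot $\nu^*$ also returns to $\alpha=\pi/2$. Since $\nu^*\notin U$, it does so at $\chi=\pi$.

*Step 2: the arch.* Continue each shot with $0<\nu\le\nu^*$ past its return, until $\rho=R$ or $\chi=\pi$. By Lemma A.3, $\chi>\pi/2$ on the continuation.

We claim that $\pi/2<\alpha<\pi$ after the return. The value $\pi$ cannot be reached, because there $\dot\alpha=-m<0$ unless $\chi=\pi$, and $\{\alpha=\chi=\pi\}$ is invariant. A second return to $\pi/2$ would have $v\ge0$, and hence $\chi<\pi$. The mirror image of the piece between the two returns would then contradict Lemma A.3.

Thus $\dot\rho<0<\dot\chi$ after the return, and $\rho_a\chi-\rho$ increases at rate at least one. The stopping time is therefore finite and continuous in $\nu$. At that time,
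$$(\rho-R)/R-(\pi-\chi)$$
is negative for small $\nu$, by (A-6), and positive at $\nu^*$. It vanishes for some $\hat\nu$. That shot ends with both $\rho=R$ and $\chi=\pi$.

Its mirror image is a fully active arch outside the disk. The arch starts tangentially, with $\mathbf n=T_*\mathbf a-\hat\nu\,\mathbf e(\psi)$. It ends on the disk, where $\mathbf n$ is a positive multiple of $\mathbf e(\psi)$. By scaling, its length is $c_1R$ with $c_1$ depending only on $\mu R$.

*Step 3: assembly.* Let $L\ge d+12\ell+c_1R$. Take the approach given by Proposition 4.2(ii), which ends with $\mathbf n=T_*\mathbf a+\nu\,\mathbf e(\psi)$. Follow the circle up to $s_2=L-c_1R>s_1$ with $\mathbf n=T_*\mathbf a$, and then attach the arch.

On the circle, (4) holds with $\lambda=1$, because $\mu-RT_*=1/R$. The pressure there is $T_*/R$. The point forces at $s_1$ and $s_2$ are $\nu>0$ and $\hat\nu>0$, and the force at the tip is positive. The tip is a closest point, so we may take $\bar s=L$. ∎

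### D. Proof of Proposition 4.4

At the base $\chi=\gamma$. The lower bound therefore follows from Lemmas A.1 and A.5.

For the upper bound, note that $\mu\ell\ge4$, so $\mu d\ge8$. Consider the part of the shot with $\chi\ge\pi$. There $\dot\alpha\ge(\mu\rho-1)\dot\chi$ and $H\le de^{-\mu d}$.

Where $\rho\ge d/2$, the first inequality shows that $\chi$ gains at most $\pi/(\mu d-2)$. Where $\rho\le d/2$, the second gives $\rho\sin\alpha\le h:=de^{-\mu d/2}$, so $\chi$ gains at most
$$\int_{1/\mu}^\infty\frac{h\,d\rho}{\rho\sqrt{\rho^2-h^2}}=\arcsin(\mu h).$$
For $\mu d\ge8$, the sum of the two gains is less than $7/(\mu d)$. Finally, both $8e^{-2}$ and $7/8$ are less than $\pi/2$. ∎

### E. Proof of Proposition 4.5

The balance of angular momentum of $[s,L]$ about $\mathbf r(s,t)$ reads
$$B\big(\theta_s-\mu\sin\alpha\,\mathbb 1\{s\le\bar s\}\big)=-\mathbf r\times\int_{(s,L]}\mathbf e(\psi)\,dP-J_t+\mathcal E .$$
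Here $J$ is the angular momentum, and $\mathcal E$ collects damping, drag and a term quadratic in the velocities. Both tend to zero uniformly, since $\|\mathbf r_t\|_\infty\le\sqrt L\,\|\theta_t\|_2$.

Average in time against $\eta(t-j)$, where $\eta$ is a smooth probability density supported in $(0,1)$. Along a subsequence $j\to\infty$, the averages of $P$ and of $\delta_{\bar s(t)}$ converge weakly. By uniform convergence of the shape, the limits are supported on its contact set and on its set of closest points, respectively. The terms $J_t$ and $\mathcal E$ vanish in the limit, so (4) holds in distributions. In particular the limiting angle is Lipschitz. ∎

### F. Proof of Proposition 4.6

Constants below do not depend on $\mu$.

*Step 1: the force of a hook.* Let $\mu R\ge2$. We show that $\nu=O(\mu^{2/3})$, and may assume $\nu>0$.

By (A-4) and (A-5), $|\dot D|\le C(\nu+\mu)$. Hence $D\ge\nu/2$ on $[0,\tau_0]$, where $\tau_0=c\nu/(\nu+\mu)\le d-R$ for a small $c>0$. On this interval (A-3) gives
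$$\frac{d}{d\tau}(Bv)\ge\frac\nu2\sin\alpha\ge0 .$$
Since $\int_0^{\tau_0}v\,d\tau\le\pi/2$, monotonicity of $Bv$ gives $v\le C/\tau_0$ on $[0,\tau_0/2]$. Thus $\alpha\ge\pi/4$ on $[0,c'\tau_0]$ for some $0<c'\le1/2$. Integrating the last display over that interval yields $\nu\tau_0\le C/\tau_0$. This says $\nu^3\le C(\nu+\mu)^2$, so $\nu=O(\mu^{2/3})$.

Now (A-5) gives the formula for $F$, together with $\cot\chi_1=\varepsilon+O(\mu^{-1/3})$.

*Step 2: the direction.* For any equilibrium, (A-1) implies
$$\dot\chi=\frac{F}{\mu B}\sin\chi+\frac1{\mu\rho}\Big(\dot\alpha+\frac{\sin\alpha}{\rho}\Big).$$
If $\alpha$ is bounded, integration by parts shows that the last term has integral $O(1/\mu)$ over every interval. If $F/\mu$ is also bounded, Gronwall's inequality places $\chi$ within $O(1/\mu)$ of the solution without that term.

When the initial value $\chi_1$ lies in $(0,\pi)$, we obtain $\gamma=\tilde\gamma+O(1/\mu)$, where $\tilde\gamma\in(0,\pi)$ satisfies
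$$\tan\frac{\tilde\gamma}2=\tan\frac{\chi_1}2\,\exp\Big(\frac{FRX}{\mu B(s_1)}\Big). \tag{A-12}$$
Together with Step 1, this proves (i).

*Step 3: general equilibria.* Suppose $s_1=L$. Then either $F=0$, or the tip is the only contact and we may take $\chi=0$ there. In the second case Step 2 gives $\chi=O(1/\mu)$. In both cases $m=O(1)$, so
$$\alpha_s=-(\mu-1/\rho)\sin\alpha+O(1).$$
Since $|\alpha_0|<\pi/2$, it follows that $|\alpha|\le Ce^{-c\mu s}+O(1/\mu)$. Then $\rho(L)=d-L+O(1/\mu)<R$ for large $\mu$, which is impossible.

Hence $s_1<L$. After a reflection, Proposition 4.1(i) gives $\chi_1\in(0,\pi)$ and
$$\frac{FR}{\mu B(s_1)}\ge K\Big(1-\frac1{\mu R}\Big),\qquad K=\frac1{\sin\chi_1}.$$
In particular $K$ is bounded. For $X\ge1$, (A-12) yields
$$\tan\frac{\tilde\gamma}2\ge\frac{e^{KX}}{2K}\,\big(1-O(1/\mu)\big)\ge\frac{e^X}{2}\,\big(1-O(1/\mu)\big).$$
Therefore $|\gamma-\pi|\le4e^{-X}+O(1/\mu)$. ∎
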